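# Personalization with Simple Transformers at Any Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple transformer scores a recommended set of $k$ items using one self-attention layer. The known approximation scheme for choosing this set needs queries and keys of low dimension and bounded norm, and an attention matrix of low non-negative rank. We determine what low dimension gives on its own. For heads of even query–key dimensions summing to a constant $D$, the optimal worst-case approximation ratio is $k^{1-2/D}$, up to an arbitrarily small change in the exponent. We achieve this ratio in time $n^{\mathrm{polylog}\,k}$. Under the Exponential Time Hypothesis, any smaller exponent requires time $n^{k^{\Omega(1)}}$.

## 1 Introduction

Self-attention lets the appeal of a recommended item depend on the items shown with it. An, Li, Nemala and Visotsky [3] formalized the resulting problem of choosing $k$ out of $n$ items under a *simple transformer*, one with a single self-attention layer. They gave a near-optimal algorithm when the query–key dimension and the non-negative rank of the attention matrix are small. Their analysis also treats the norms of the queries and keys as constants. Bounded norms amount to a high softmax temperature, at which every item attends to all others with comparable weight.

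Of these three quantities, only the dimension is fixed by the architecture. The norms and the rank come out of training. This suggests two questions.

**1. Guarantees from Dimension:** Does the dimension alone yield an approximation guarantee? Theorem 1 (Section 3.2) shows that it does. If the heads have dimensions $d_1,\dots,d_H$ and $\kappa=\sum_h\lceil d_h/2\rceil$, we obtain ratio $O(k^{1-1/\kappa+\eta})$ for every $\eta>0$, with arbitrary queries and keys. For one head of dimension two this is $O(k^\eta)$, whereas recommending only the best single item guarantees ratio $k$.

**2. Limits in Constant Dimension:** Must the ratio be polynomial in $k$? Proposition 1 (Section 3.1) shows that for $H$ heads of dimension two, our exponent $1-1/H$ is optimal. With two such heads the threshold is already $\sqrt k$. It also shows that, for every $\eta>0$, a single head of large enough constant dimension is hard to approximate within $k^{1-\eta}$.

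Together these give the exact exponent $1-2/D$ for even head dimensions summing to $D$.

**Literature Review:** Attention-based choice models appear in [10, 15]. The closest work is [3], whose lower bounds concern exact solutions and $(1-\epsilon)$-approximations. We know of no earlier ratio $k^{1-\Omega(1)}$ that depends on the dimension alone. Recent work on evaluating attention at any temperature [8] and on attention coresets [12] takes the set of tokens as given, while our task is to choose it.

Our algorithm uses Matoušek's shallow cuttings [13]. It also borrows four ideas: recursive extraction of a structured subset from a geometric relation [2], dynamic programming over a decomposition of an unknown optimum [1], sampling proportional to maximum influence [11], and thinning lists of partial solutions [9]. Our lower bound adapts the agreement argument of Dinur and Manurangsi [7], who proved almost linear hardness for binary constraint satisfaction. Their theorem bounds the number of edges in a consistency graph. We need sparsity of every subgraph, and give a direct proof by their method. The path counting in it also resembles [5].

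## 2 Model

There are $n$ items and $H$ heads. In head $h$, item $i$ has a query $q_i^h\in\mathbb R^{d_h}$, a key $k_i^h\in\mathbb R^{d_h}$, and a value vector. Once the user is fixed, a value vector matters only through its inner product with the user vector. We call this scalar the *value* $v_i^h$.

**Definition 1 (Simple Transformer [3])** *For $i\in S\subset[n]$, the output of head $h$ and the score of item $i$ are*

$$A_i^h(S)=\frac{\sum_{j\in S}\exp(q_i^h\cdot k_j^h)\,v_j^h}{\sum_{j\in S}\exp(q_i^h\cdot k_j^h)},\qquad s_i(S)=\sum_{h=1}^H A_i^h(S).$$

The sum arises from concatenating the heads, as in footnote 2 of [3]. Given a non-decreasing reward function $f$, the task is

$$\mathrm{OPT}:=\max\ \sum_{i\in S}f(s_i(S))\qquad\text{s.t.}\quad S\subset[n],\ |S|\le k.\tag{P}$$

An algorithm has *ratio* $\alpha$ if its objective value satisfies $\mathrm{ALG}\ge\mathrm{OPT}/\alpha$. We highlight two reward models. Theorem 2 in Appendix B treats every non-negative, non-decreasing $f$.

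**Model 1 (Click Probabilities)** *Here $f(t)=1/(1+e^{-t})$ and $|v_i^h|\le(\log k)^{O(1)}$.*

**Model 2 (Linear Rewards)** *Here $f(t)=t$ and $v_i^h\ge0$.*

The dimensions $d_1,\dots,d_H$ are constants, and $\kappa=\sum_h\lceil d_h/2\rceil$. Inputs are rational, and runtimes omit a factor polynomial in the input length.

## 3 Theoretical Results

### 3.1 Hardness in Constant Dimension

The Exponential Time Hypothesis (ETH) states that 3SAT with $m$ clauses requires deterministic time $2^{\Omega(m)}$.

**Proposition 1** *Assume ETH, and fix $H\ge2$ and $\eta>0$. There is $c>0$ such that no deterministic algorithm with runtime $n^{O(k^c)}$ has ratio $O(k^{1-1/H-\eta})$ for Problem (P). This holds (a) in Model 1 with $H$ heads of dimension two, and (b) in either model with one head of dimension $3^H$.*

### 3.2 Optimization at Any Temperature

Our main result matches part (a).

**Theorem 1** *Fix $d_1,\dots,d_H$ and $\eta>0$. In Models 1 and 2, there is a deterministic algorithm for Problem (P) with ratio $O(k^{1-1/\kappa+\eta})$ and runtime $n^{(\log k)^{O(1)}}$. The constants do not depend on the queries or keys.*

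Even dimensions summing to $D$ give $\kappa=D/2$. Taking $H=D/2$ in Proposition 1(a) yields the following, where the lower bound for $D=2$ is trivial.

**Corollary 1** *Assume ETH. Over simple transformers in Model 1 whose heads have even dimensions summing to $D$, the infimum of all $a$ for which ratio $O(k^a)$ is achievable in time $n^{k^{o(1)}}$ equals $1-2/D$.*

Two questions remain open. Our runtime is quasi-polynomial, so the algorithm is not a real-time method, and we do not know whether polynomial time suffices. Also, for a single head of large dimension $d$, we only place the exponent between $1-1/\lfloor\log_3d\rfloor$ and $1-1/\lceil d/2\rceil$.

The main difficulty in Theorem 1 is that an item may owe its score to a large group of other items, each with tiny attention weight. Different items may rely on overlapping groups, in different heads. The proof has two phases.

**Phase One: Decomposition.** From $r$ similar items of an optimal set, we select about $r^{1/\kappa}$, together with enough other items to preserve their scores. We arrange the selection in a tree in which each subtree receives only polylogarithmic total influence from its siblings. Shallow cuttings determine how many items survive each branching.

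**Phase Two: Search.** Small total influence can be summarized by polylogarithmically many items. A dynamic program enumerates these summaries and finds a set whose selected items score almost as well.

## A Proof of Proposition 1

We use the following consequence of ETH and the quasi-linear PCP theorem ([4, 6]; see Theorem 6 of [7]). There are constants $\theta,\Delta,a_0>0$ such that no algorithm solves the following problem in time $2^{O(m/\log^{a_0}m)}$. The input is a 3CNF formula with $m$ clauses, each variable occurring in at most $\Delta$ of them. One must decide whether it is satisfiable (a *yes-instance*) or every assignment violates at least $\theta m$ clauses (a *no-instance*).

By attaching fresh dummy variables, we regard each clause as a constraint on exactly three variables. The number of variables is $N=\Theta(m)$. We assume $m$ is large.

### A.1 Step 1: Local Assignments

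Fix an integer $\ell>\max\{2,2/\eta\}$. Let $Q=\Theta(\log^{2a_0}m)$ be a power of two, and let $K=HQ^{\ell(\ell+22)}$. We construct sets of variables $V_1,\dots,V_K$ with two properties:

- The intersection of any $r\le2\ell$ of them contains a $(1\pm1/K)Q^{-r}$ fraction of the variables.
- The intersection of any $r\le2$ of them fully contains a $(1\pm1/K)Q^{-3r}$ fraction of the clauses.

Put each variable in each set with probability $1/Q$, using $4\ell$-wise independent choices from a sample space of polynomial size. There are $\mathrm{polylog}\,m$ counts to control, each with mean at least $m/\mathrm{polylog}\,m$ and variance $O(m)$. By Chebyshev's inequality some sample point works, and we find it by enumeration.

We will use another consequence of Chebyshev's inequality. Suppose $t\le K$ sets each have density $(1\pm1/K)\gamma$, where $\gamma\le1/4$, and their pairwise intersections have density at most $(1+1/K)\gamma^2$. Then their union misses a fraction of at most

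$$\frac{2}{\gamma t}+\frac4K\le\frac3{\gamma t}.\tag{1}$$

A *label* of $x\in[K]$ is an assignment to $V_x$ satisfying all clauses contained in $V_x$. Given at most one label for each $x$, the *consistency graph* joins two labeled vertices if their labels agree on all common variables.

### A.2 Step 2: Consistency Graphs Have Few Cliques

**Lemma 1** *In a no-instance, every nonempty subgraph of a consistency graph has a vertex of degree at most $K^{2/\ell}$. Hence the graph has at most $K^{1+2H/\ell}$ cliques of size $H$.*

**Proof of Lemma 1.** Call two labeled vertices *close* if their labels disagree on at most $Q^{-9}N$ common variables. Call them *very close* if they disagree on at most $Q^{-21}N$. Each vertex is very close to itself. We establish four facts.

*(i) No $Q^4$ distinct vertices are pairwise close.* Such labels would conflict on at most $N/Q$ variables. By (1), all but a $3/Q$ fraction of the clauses lie in one of their sets. Merging the labels would therefore violate only $O(m/Q)<\theta m$ clauses.

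*(ii) If $Q^{11}$ vertices are very close to both $x$ and $y$, then $x$ and $y$ are close.* Each of the corresponding sets contains at most $2Q^{-21}N$ disagreements between $x$ and $y$. By (1), their union misses at most $3Q^{-10}N$ variables. So there are at most $5Q^{-10}N$ disagreements.

*(iii) If $A,B$ are vertex sets of size at least $Q^{20}$, the fraction $p$ of very close pairs in $A\times B$ is at most $1/Q$.* For $z\in B$, let $A_z$ contain the members of $A$ very close to $z$. By (i) and Turán's theorem, at least $|A_z|^2/Q^4$ ordered pairs in $A_z$ are equal or not close. Summing over $z$ and using Cauchy–Schwarz and (ii),

$$\frac{p^2|A|^2|B|}{Q^4}\le\sum_{z\in B}\frac{|A_z|^2}{Q^4}\le|A||B|+Q^{11}|A|^2.$$

Thus $p^2\le2Q^{-5}$.

*(iv) Let $t=Q^{\ell+21}$ and $2\le r\le\ell$. Two vertices joined by $t$ internally disjoint paths of length $r$ are very close.* Their labels agree on each common variable that lies in all the inner sets of some path. Apply (1) to these $t$ intersections, with $\gamma=Q^{-(r-1)}$.

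Call a walk *straight* if no two of its vertices at positions two or more apart are very close. Straight walks are paths, and their subwalks are straight. Let $n_r$ be the maximum number of straight walks of length $r$ between two given vertices, so $n_1\le1$.

For $2\le r\le\ell$, the endpoints of such a walk are not very close. By (iv), a maximal family of internally disjoint length-$r$ paths between them has at most $t\ell$ inner vertices. Every length-$r$ path between them visits one of these. Therefore

$$n_r\le t\ell\sum_{i=1}^{r-1}n_in_{r-i},\qquad\text{and by induction}\qquad n_r\le(t\ell^2)^{r-1}.$$

Now consider a subgraph of minimum degree $g\ge Q^{20}$, and take a stationary random walk of length $\ell$ in it. Fix two positions at least two apart and condition on the vertices between them. By reversibility, the vertices at the two positions are independent and uniform in two neighborhoods. By (iii), the walk is straight with probability at least $1-\ell^2/Q\ge1/2$.

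On the other hand, this probability is at most $Kn_\ell g^{-\ell}$. So $g\le(2K)^{1/\ell}t\ell^2\le K^{2/\ell}$. Since also $Q^{20}\le K^{2/\ell}$, the first claim follows. For the second, repeatedly remove a vertex of minimum degree and count the cliques containing it. ∎

### A.3 Step 3: Construction of the Transformer

Divide $[K]$ into $H$ equal blocks. Index the labels of each vertex by numbers in $[\Gamma]$, where $\Gamma=2^{\lceil2N/Q\rceil}$. Create a *tuple item*

$$i=\big((x_1^i,a_1^i),\dots,(x_H^i,a_H^i)\big)$$

for every choice of a vertex $x_h^i$ from each block $h$ and pairwise consistent labels $a_h^i$. Set $k=(K/H)^H+K+1$.

Say that $j$ *blocks* $i$ at $h$ if $x_h^j=x_h^i$ and $a_h^j>a_h^i$. In a yes-instance, a satisfying assignment gives $(K/H)^H$ tuple items, none blocking another. In any set of tuple items, the unblocked ones use at most one label per vertex, so they form distinct cliques of one consistency graph. In a no-instance, Lemma 1 bounds their number by $K^{1+2H/\ell}$.

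**Part (a).** Add *anchor items* $r=0,\dots,K$. In every head, anchor $r$ has query $0$, key $(2r+1,-r(r+1))$ and value $1$. A tuple item whose $h$-th pair is $(x,a)$ has, in head $h$, value $0$ and

$$\text{query}\quad4\Gamma k\,\Big(x+\frac a{2\Gamma},\,1\Big),\qquad\text{key}\quad\Big(2x,\ -x^2+\frac{2a-1}{4\Gamma}\Big).$$

Let $g(\alpha)=\max_r\{(2r+1)\alpha-r(r+1)\}$, which interpolates $\alpha^2$ linearly between the integers $0,\dots,K+1$. For $x'\in[K]$, the anchors $x'-1$ and $x'$ show that

$$g(\alpha)-(2x'\alpha-x'^2)\ge|\alpha-x'|,$$

with equality when $|\alpha-x'|\le1$.

Take the query of $(x,a)$ and put $\alpha=x+a/(2\Gamma)$. Its largest inner product with an anchor key is $4\Gamma k\,g(\alpha)$. Its inner product with the key of $(x',a')$ exceeds this by exactly $k(2a'-2a-1)$ if $x'=x$. If $x'\ne x$, then $|\alpha-x'|\ge1/2$ and the excess is at most $-k$. So the excess is at least $k$ for a blocking key and at most $-k$ for every other tuple key.

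Consequently, a tuple item blocked in $S$ has output at most $ke^{-k}$ in some head, and score at most $H-3/4$. An unblocked one has score at least $H-1/4$ if $S$ contains all anchors.

Replace each value $v$ by $4\lceil\ln k\rceil\,(v-1+1/(2H))$. The scores in these two cases become at most $-\ln k$ and at least $\ln k$. The logistic rewards are then at most $1/k$ and at least $1/2$.

**Part (b).** Let $\lambda=1/(2H+2)$, and give tuple item $j$ the point $\zeta^j\in\mathbb R^H$ with $\zeta_h^j=x_h^j+\lambda^{a_h^j}$. Define

$$F_i(\zeta)=\Big(\sum_{h=1}^H\frac{\lambda^{2a_h^i}}{(\zeta_h-x_h^i)^2}-H-1\Big)\prod_{h=1}^H(\zeta_h-x_h^i)^2.$$

At $\zeta^j$, the $h$-th fraction is at least $\lambda^{-2}$ if $j$ blocks $i$ at $h$, and at most $1$ otherwise. So $F_i(\zeta^j)$ is positive if $j$ blocks $i$ somewhere, and negative otherwise.

The polynomial $F_i$ has degree at most two in each variable. Let the key of $j$ list the $3^H$ such monomials at $\zeta^j$. Let the query of $i$ list the coefficients of $F_i$, scaled so that its inner products with all tuple keys have absolute value at least $k$. Give tuple items value $0$, and add one anchor with zero query, zero key and value $1$.

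Blocked items have score at most $e^{-k}$. Unblocked items have score at least $1-ke^{-k}$ when the anchor is present. These are the rewards in Model 2. For Model 1, replace $v$ by $4\lceil\ln k\rceil(v-1/2)$.

### A.4 Completing the Proof

In both parts, all rewards lie in $[0,1]$. A yes-instance has $\mathrm{OPT}\ge(K/H)^H/2$. A no-instance has $\mathrm{OPT}\le K^{1+2H/\ell}+K+2$. The gap is $\Omega(k^{1-1/H-2/\ell})$, so an algorithm with the stated ratio distinguishes the two cases.

The instance is constructed in time $2^{O(m/Q)}$. Since $k=Q^{O(1)}$, some constant $c>0$ gives $k^c\le\sqrt Q$. The total runtime would then be $2^{O(m/\sqrt Q)}=2^{O(m/\log^{a_0}m)}$, contradicting ETH. ∎

## B Proof of Theorem 1

We first state the result in full.

**Theorem 2** *Fix $d_1,\dots,d_H$ and $\eta\in(0,1)$. Suppose all values lie in $[1,\Lambda]$, where $\Lambda\ge2$, and $f$ is non-negative and non-decreasing on $[0,\infty)$. For $\epsilon\in(0,1)$, let*

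$$\mathrm{OPT}_\epsilon=\max_{|S|\le k}\ \sum_{i\in S}f\big((1-\epsilon)s_i(S)\big).$$

*There is a deterministic algorithm with runtime $(\log\Lambda)^Hn^{(\epsilon^{-1}\log k)^{O(1)}}$ that achieves*

$$\mathrm{ALG}\ge\frac{\mathrm{OPT}_\epsilon}{k^{1-1/\kappa+\eta}\,(\epsilon^{-1}\log k\log\Lambda)^{O(1)}}.$$

Assume $4\le k\le n$. For a sufficiently large constant $C$, set

$$G=\lceil\log_2k\rceil,\qquad\delta=\frac1{\lceil C/\epsilon\rceil},\qquad\tau=\frac\delta G,$$

$$b=\lceil(C/\tau)^{\kappa/\eta}\rceil,\qquad M=\lceil CGb/\tau\rceil,\qquad\xi=\frac{\tau}{7GM}.$$

These parameters and their reciprocals are at most $(\epsilon^{-1}\log k)^{O(1)}$. Constants hidden in Steps 1–3 do not depend on $C$. We describe the algorithm in exact arithmetic. Each of its tests either compares rational exponents or tolerates a small error, so finite precision suffices.

Steps 1–3 form Phase One, and Steps 4–5 form Phase Two.

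### B.1 Step 1: Reduction to a Common Target

A *probe* is a pair $p=(i,z)$ with $i\in[n]$ and $z\in\mathbb Z^H$, where each $z_h$ has the form $\lfloor q_i^h\cdot k_j^h\rfloor+a$ for some $j\in[n]$ and $0\le a\le G+1$. It represents an item together with a guess of the logarithms of its softmax denominators. There are polynomially many probes. Define

$$\phi_j(p)=\Big(e^{q_i^h\cdot k_j^h-z_h},\ v_j^h\,e^{q_i^h\cdot k_j^h-z_h}\Big)_{h\in[H]}\in\mathbb R^{2H},\qquad\phi_J=\sum_{j\in J}\phi_j.$$

Thus $A_i^h(J)$ is a ratio of two coordinates of $\phi_J(p)$. For a set $P$ of probes, define the *influence* $w_j(P)$ by

$$w_j^h(p)=\exp\big(q_i^h\cdot k_j^h-z_h+\lceil\ln(1+v_j^h)\rceil\big),\qquad w_j(P)=\max_{p\in P,\ h\in[H]}w_j^h(p).$$

Write $\|\phi\|_P=\max_{p\in P}\|\phi(p)\|_\infty$, with empty maxima equal to zero. Then $\|\phi_j\|_P\le w_j(P)$.

Let $S^*$ attain $\mathrm{OPT}_\epsilon$. For $i\in S^*$, let $p_i=(i,z)$ be the probe with $z_h=\lfloor\ln\sum_{j\in S^*}e^{q_i^h\cdot k_j^h}\rfloor$.

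Classify the items of $S^*$ by the integers $\lfloor\log_2A_i^h(S^*)\rfloor$. For a given class, rescale the values in each head by a power of two so that $A_i^h(S^*)\in[1,2)$. Then $\phi_{S^*}(p_i)\in[1,6]^{2H}$. Subdivide the class by the nearest point $y$ of the $\delta$-grid in this cube.

There are $O((\log\Lambda)^H\delta^{-2H})$ classes. Let $R^*$ be the class contributing most to $\mathrm{OPT}_\epsilon$. The algorithm enumerates its scaling and its target $y$, and we use the rescaled values until Section B.6. We have

$$\|\phi_{S^*}(p_i)-y\|_\infty\le\delta\qquad(i\in R^*).\tag{2}$$

For $i\in R^*$, define a measure on $S^*$ by

$$\mu_i(j)=\mathbf 1[j=i]+\sum_hw_j^h(p_i).$$

Its total mass is at most $1+3e^2H\le24H$.

Next we separate the items whose rewards we will count from those that only support them. Draw $X\subset[n]$ from a pairwise independent sample space of size $\mathrm{poly}(n/\delta)$, with inclusion probability in $[\delta,2\delta]$. By Markov's inequality, each $i\in R^*$ satisfies

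$$i\in X,\qquad\mu_i(X\setminus\{i\})\le96H\delta\tag{3}$$

with probability at least $\delta/2$. Fix $X$ for which the set $R_0$ of such items has size at least $\delta|R^*|/2$. The algorithm enumerates $X$ as well.

### B.2 Step 2: Splitting via Shallow Cuttings

A *simplex* in $\mathbb R^d$ is an intersection of at most $d+1$ closed halfspaces. The shallow cutting lemma [13] states the following for $m$ hyperplanes in general position in $\mathbb R^d$, $d\ge2$, and $1\le r\le m$. The points with at most $m/r$ hyperplanes above them can be covered by $O(r^{\lfloor d/2\rfloor})$ simplices, each having its interior met by at most $m/r$ hyperplanes. We need a weighted form.

**Lemma 2** *Let $Y\subset\mathbb R^d$ be finite, let $\nu$ be a probability measure with positive weights on finitely many open lower halfspaces, and let $0<\rho\le1/4$. Call a point of $Y$ shallow if the halfspaces containing it have measure at most $2\rho$. The shallow points can be covered by $O(\rho^{-\lfloor d/2\rfloor})$ simplices $\sigma$ such that, for each $\sigma$, the halfspaces meeting $\sigma\cap Y$ have measure at most $16\rho$.*

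**Proof of Lemma 2.** For large $N$, take $\lceil N\nu(j)\rceil\le2N\nu(j)$ copies of halfspace $j$, giving $m\in[N,2N]$ copies in all. Lower their boundaries slightly and perturb them into general position, so that they avoid $Y$ and memberships of $Y$ are unchanged. A shallow point lies in at most $4\rho m$ copies.

Apply the shallow cutting lemma with $r=1/(4\rho)$, and keep only simplices containing a shallow point. A copy meeting $\sigma\cap Y$ either contains that point or has a boundary crossing the interior of $\sigma$. There are at most $8\rho m\le16\rho N$ such copies. ∎

A *cell* is the set of probes $(i,z)$ for which $i$ lies in a given interval and each $(q_i^h,z_h)$ lies in a given simplex of $\mathbb R^{d_h+1}$. In fixed dimension, halfspaces cut polynomially many subsets from a finite set, and these can be listed in polynomial time. So the same holds for cells.

**Lemma 3** *Let $R\subset R_0$ with $|R|\ge b^{\kappa+\eta}$. There are thresholds $m_j>0$ for $j\in S^*$ with $\sum_jm_j=O(b/\tau)$, cells $C_1,\dots,C_b$, and disjoint sets $R_1,\dots,R_b\subset R$ of size at least $|R|/b^{\kappa+\eta}$, such that for every $c$ and $i\in R_c$:*

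*(a) $C_c$ is the first of these cells to contain $p_i$;*

*(b) $\mu_i\big(\{j:\ w_j(C_{c'})>m_j\text{ for some }c'\ne c\}\big)\le\tau$.*

**Proof of Lemma 3.** Let $\pi$ be the average of $\mu_i$ over $R$, and let $\nu=\pi/\pi(S^*)$. Put $\rho=\tau/(C_1b)$, for a large constant $C_1$ depending only on the dimensions. Set $m_j=\pi(j)/\rho$, so that $\sum_jm_j=O(b/\tau)$. Say that $j$ *crosses* a cell if its influence on the cell exceeds $m_j$.

By Markov's inequality, for each $j$ at most a $\rho$ fraction of $i\in R$ have $\mu_i(j)>m_j$. Hence at least half of the items $i\in R$ satisfy

$$\nu(\{j:\mu_i(j)>m_j\})\le2\rho.\tag{4}$$

The condition $w_j^h(p)>m_j$ defines an open lower halfspace in the coordinates $(q_i^h,z_h)$. Apply Lemma 2 in each head, with $Y$ consisting of these coordinates for all probes. Items satisfying (4) give shallow points in every head.

Take products of the resulting simplices, and note that $\lfloor(d_h+1)/2\rfloor=\lceil d_h/2\rceil$. The probes of the items satisfying (4) are covered by at most $T=O(\rho^{-\kappa})$ cells, each crossed by a set of $\pi$-measure $O(\rho)$. We may take the bound $T$ to be at least $2b$. Our choice of $b$ gives $16T\le b^{\kappa+\eta}$.

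Assign each such item to the first cell containing its probe. Within each cell, divide the assigned items in index order into groups of size $g=\lfloor|R|/(4T)\rfloor\ge|R|/(8T)$. The leftovers number at most $|R|/4$. So the groups contain at least $|R|/4$ items, and there are at least $T\ge2b$ groups. Give each group its cell, restricted to the index interval that the group spans. Ordering the groups by their original cells ensures (a) for any subfamily.

Choose $2b$ distinct groups uniformly at random. Given one of them, any other is uniform among the remaining groups, which hold at least $|R|/8$ items. So for a random item $i$ of this other group, the set crossing the first group's cell has expected $\mu_i$-measure at most $8\cdot O(\rho)$.

For a random item of the chosen groups, the left side of (b) therefore has expectation $O(b\rho)\le\tau/4$. For some choice, at most a quarter of these items violate (b). At least $b$ groups then retain half of their items. Keep $b$ such groups and remove the violators. Each has size at least $g/2\ge|R|/(16T)$. ∎

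### B.3 Step 3: A Tree of Small Influence

Consider a complete $b$-ary tree of depth $L$ with a cell at each non-root node. The cells determine a probe set $P_a$ and an item set $U_a$ for every node $a$:

- At the root, $P$ consists of all probes and $U=[n]\setminus X$.
- A probe of $P_a$ passes to the first child whose cell contains it, if there is one.
- An item $j\in U_a$ passes to the child $c$ maximizing $w_j(P_c)$, with ties going to the first.

These rules do not refer to $S^*$, so the algorithm can apply them. Siblings receive disjoint probe sets and disjoint item sets.

A *filling* chooses, at each leaf $a$, a probe $(i,z)\in P_a$ with $i\in X$, and a set $J_a$ consisting of $i$ and a subset of $U_a$. We call $i$ a *leaf item*. For an internal node $a$, let $J_a$ be the multiset union over the leaves below it. For a non-root node $a$, let $J_a^-$ be the union of $J_{a'}$ over its siblings $a'$. For any leaf $o$,

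$$\phi_{J_{\rm root}}=\phi_{J_o}+\sum_a\phi_{J_a^-},\tag{5}$$

where $a$ ranges over the non-root nodes on the path to $o$.

**Proposition 2 (Phase One)** *Let $L=\lfloor\log|R_0|/\log b^{\kappa+\eta}\rfloor\le G$. There is a tree of depth $L$ with a filling such that $J_{\rm root}\subset S^*$ and:*

*(a) $\sum_{j\in J_a^-}w_j(P_a)\le M-1$ for every non-root node $a$;*

*(b) $\sum_{j\in J_{\rm root}}w_j(\{p\})\le M-1$ and $\|\phi_{J_{\rm root}}(p)-y\|_\infty\le98H\delta$ for every chosen probe $p$.*

**Proof of Proposition 2.** Apply Lemma 3 recursively, starting from $R_0$. Every node $a$ receives a nonempty set $R_a$, and Lemma 3(a) gives $p_i\in P_a$ for $i\in R_a$. At each leaf choose one such probe $p_i$.

Let $m_j(a)$ be the thresholds used to split $a$, and let $\bar m_j(a)$ be their maximum over $a$ and its ancestors. *Delete* $j\in S^*\setminus X$ if, at some internal node $a$ with $j\in U_a$, a child $c$ other than the one receiving $j$ has $w_j(P_c)>\bar m_j(a)$. Put every other item of $S^*\setminus X$ in the leaf that receives it.

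For (a), let $a'$ be the parent of $a$. An item $j\in J_a^-\setminus X$ was not deleted, so $w_j(P_a)\le\bar m_j(a')$. A leaf item $i\in J_a^-$ has $\mu_i(i)\ge1>\tau$, so Lemma 3(b) gives $w_i(P_a)\le m_i(a')$. The sum is therefore at most $\sum_j\bar m_j(a')=O(Gb/\tau)\le M-1$.

The first bound in (b) follows from $\mu_i(S^*)\le24H$. For the second, fix a leaf item $i$. We claim that every deleted item $j$ belongs to the set in Lemma 3(b) at some node on the path of $i$. Suppose $j$ was deleted at $a$.

- If $a$ is on the path of $i$, then the influence of $j$ exceeds $m_j(a)$ on two children, since the receiving child maximizes it. One of these is off the path of $i$, and $j$ crosses its cell.
- Otherwise, let $a_0$ be the last node on the path of $i$ that is an ancestor of $a$, and let $c$ be its child leading to $a$. Probe sets are nested, so $w_j(P_c)>\bar m_j(a)\ge m_j(a_0)$. Thus $j$ crosses the cell of $c$, which is off the path of $i$.

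The deleted items thus have $\mu_i$-measure at most $L\tau\le\delta$. All other items of $S^*\setminus J_{\rm root}$ lie in $X\setminus\{i\}$. Since $\|\phi_j(p_i)\|_\infty\le\mu_i(j)$, equations (2) and (3) bound the error by $\delta+96H\delta+\delta$. ∎

### B.4 Step 4: Summarizing Sets of Items

Let $\omega_j(P)$ be the least positive multiple of $1/k$ that is at least $w_j(P)$. The *mass* of a multiset $J$ on $P$ is $\omega_J(P)=\sum_{j\in J}\omega_j(P)$. If $|J|\le k$, it exceeds the total influence by at most $1$.

For $s=\Theta(\xi^{-2}\log(1/\xi))$, a *sketch on $P$* is a tuple $(\omega,j_1,\dots,j_s)$ with $\omega\in\{0,1/k,\dots,M\}$ and $j_t\in[n]$. It represents the function

$$\psi=\frac\omega s\sum_{t=1}^s\frac{\phi_{j_t}}{\omega_{j_t}(P)}.$$

There are $n^{O(s)}$ sketches on $P$.

**Lemma 4** *If $\omega_J(P)\le M$, there is a sketch with $\omega=\omega_J(P)$ and $\|\phi_J-\psi\|_P\le\xi\omega$.*

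**Proof of Lemma 4.** The empty case is trivial. Otherwise, draw $j\in J$ with probability $\omega_j(P)/\omega$. For $p\in P$, the vector $\phi_j(p)/\omega_j(P)$ lies in $[0,1]^{2H}$ and has mean $\phi_J(p)/\omega$.

Consider the set of $j$ for which a given coordinate exceeds $t>0$. It is cut out by a halfspace, either from the points $(k_j^h,-\ln\omega_j(P))$ or from the points $(k_j^h,\ln v_j^h-\ln\omega_j(P))$. Over all $p$, $t$ and coordinates, these sets have constant VC dimension. By the Vapnik–Chervonenkis theorem [14], some sample of size $s$ estimates all their probabilities within $\xi$. Integrating over $t\in(0,1)$ proves the lemma. ∎

The *signature* of $J$ on $P$ is the first sketch satisfying Lemma 4, found by enumeration. To *trim* a list of multisets on a family $\mathcal O$ of probe sets, first remove those with size above $k$ or with mass above $M$ on some $P\in\mathcal O$. Then keep one multiset for each combination of size and signatures. At most $(k+1)n^{O(s|\mathcal O|)}$ remain.

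Call $J'$ an *$r$-copy* of $J$ on $\mathcal O$ if $|J'|=|J|$ and, for every $P\in\mathcal O$,

$$\omega_{J'}(P)=\omega_J(P),\qquad\|\phi_{J'}-\phi_J\|_P\le2r\xi\,\omega_J(P).$$

**Observation 1** *A multiset union of $r$-copies is an $r$-copy of the union. Moreover, suppose $|J|\le k$ and $J$ has mass at most $M$ on every member of $\mathcal O$. If a list contains an $r$-copy of $J$, then it contains an $(r+1)$-copy after trimming.*

The first statement holds because mass is additive. The second holds because two multisets with the same signature are each within $\xi\omega$ of the same function.

### B.5 Step 5: The Dynamic Program

The algorithm tries every $L\le G$ and runs the following recursion from the root.

A call receives a path. For each step, the path specifies the cells of all $b$ children, the child followed, and a sketch on that child's probe set. The sketch is a guess of the siblings' contribution. The path determines the current sets $P$ and $U$, the sum $\Psi$ of its sketches, and the family $\mathcal O$ of probe sets of all siblings along it, so $|\mathcal O|\le Lb$. The call returns a list of multisets, each stored with a filled subtree that produces it.

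**At a leaf,** do the following for every $p=(i,z)\in P$ with $i\in X$.

1. For each interval $I\subset[n]$ and each $m\le k$, build a list of $m$-element subsets of $U\cap I$. For $m\le1$, list all of them. For $m\ge2$, try every division of $I$ into two intervals. Form all unions of a listed $\lfloor m/2\rfloor$-set from the first and a listed $\lceil m/2\rceil$-set from the second. Trim the combined list on $\mathcal O\cup\{\{p\}\}$.
2. Add $i$ to each set listed for $I=[n]$. Accept the resulting set $J$ if
$$\|\Psi(p)+\phi_J(p)-y\|_\infty\le100H\delta.\tag{6}$$

**At an internal node,** try all choices of $b$ cells and $b$ sketches $\psi_1,\dots,\psi_b$, and call the recursion for each child. For every choice of one multiset $J_c$ from each child's list, accept the union if

$$\Big\|\sum_{c'\ne c}\phi_{J_{c'}}-\psi_c\Big\|_{P_c}\le\tau\qquad\text{for all }c.\tag{7}$$

In both cases, return the accepted multisets, trimmed on $\mathcal O$.

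**Proposition 3 (Phase Two)** *Every multiset $J$ returned at the root is a set of at most $k$ items. It has $b^L$ distinct leaf items, and their probes satisfy $\|\phi_J(p)-y\|_\infty\le101H\delta$. For the scaling, $y$, $X$ and $L$ of Phase One, the returned list is nonempty.*

**Proof of Proposition 3.** Trimming enforces the size bound. The error bound follows from (5), (6), (7) and $L\tau\le\delta$.

Items outside $X$ cannot repeat, because the sets $U_a$ of the leaves are disjoint. Suppose an item $i\in X$ appears at two leaves. Their probe sets are disjoint, so their probes are $(i,z)$ and $(i,z')$ with $z\ne z'$. Some coordinate of $\phi_J$ then differs between the two probes by a factor of at least $e$. But both are within $101H\delta$ of the same number in $[1,6]$, which is impossible for small $\delta$. So $J$ is a set.

For the last claim, follow the tree and filling of Proposition 2. At each non-root node $a$, use the signature of $J_a^-$ on $P_a$ as the sketch. It exists by Proposition 2(a).

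Each member of the family $\mathcal O$ at $a$ is some $P_{a'}$ with $J_a\subset J_{a'}^-$. Thus all subsets of $J_a$ have mass at most $M$ on $\mathcal O$. At a leaf with chosen probe $p$, Proposition 2(b) gives the same bound on $\{p\}$. So Observation 1 applies throughout.

We show that the call at a node $a$ of height $t$ returns a $(G+1+t)$-copy of $J_a$ on $\mathcal O$.

At a leaf, split $J_a\setminus X$ repeatedly at its median index. There are at most $G$ levels of splitting, so the procedure tests a $G$-copy of $J_a$ on $\mathcal O\cup\{\{p\}\}$. By (5), its error in (6) is at most

$$98H\delta+L\xi M+2G\xi M\le99H\delta.$$

It is accepted, and trimming leaves a $(G+1)$-copy.

At an internal node of height $t\le G$, take the $(G+t)$-copies supplied by the children. The set $P_c$ belongs to the family $\mathcal O$ of every sibling of $c$. So the left side of (7) is at most $4G\xi M+\xi M\le\tau$. The union is accepted, and trimming leaves a $(G+1+t)$-copy. ∎

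### B.6 Completing the Proof

The algorithm outputs the best set found over all guesses, evaluated with the original values.

**Performance Guarantee:** Let $J$ be a set returned for the guesses of Phase One. Let $i$ be one of its leaf items, and let $i'\in R^*$. By Proposition 3 and (2), both $A_i^h(J)$ and $A_{i'}^h(S^*)$ are within a factor $1\pm O(H\delta)$ of the same ratio of coordinates of $y$.

For large $C$, this gives $A_i^h(J)\ge(1-\epsilon)A_{i'}^h(S^*)$ in every head. The inequality survives undoing the rescaling, so $s_i(J)\ge(1-\epsilon)s_{i'}(S^*)$. The other items of $J$ have non-negative rewards. Therefore

$$\mathrm{ALG}\ge\frac{b^L}{|R^*|}\sum_{i'\in R^*}f\big((1-\epsilon)s_{i'}(S^*)\big).$$

The sum is at least $\mathrm{OPT}_\epsilon/O((\log\Lambda)^H\delta^{-2H})$. Since $|R^*|\le k$ and $1/(\kappa+\eta)\ge1/\kappa-\eta$,

$$\frac{b^L}{|R^*|}\ge\frac{(\delta|R^*|/2)^{1/(\kappa+\eta)}}{b\,|R^*|}\ge\frac{\delta}{2b}\,k^{-(1-1/\kappa+\eta)}.$$

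This is the guarantee of Theorem 2.

**Runtime Analysis:** Trimmed lists have size $n^{O(sGb)}$. Each call makes $n^{O(sb)}$ recursive calls and does $n^{O(sGb^2)}$ other work. The depth is at most $G$, so one run takes time $n^{O(sGb^2)}$. There are $(\log\Lambda)^H\mathrm{poly}(n/\delta)$ initial guesses. This proves Theorem 2. ∎

**Proof of Theorem 1.** In Model 1, let $|v_i^h|\le B$, where $1\le B\le(\log k)^{O(1)}$. Add $B+1$ to every value and translate $f$ accordingly. Take $\Lambda=2B+1$ and $\epsilon=1/(H\Lambda)$. Multiplying a score by $1-\epsilon$ lowers it by at most $1$, and the logistic function satisfies $f(t-1)\ge f(t)/e$. So $\mathrm{OPT}_\epsilon\ge\mathrm{OPT}/e$.

In Model 2, let $v_{\max}$ be the largest value, which we may assume is positive. Add $v_{\max}/k$ to every value. This raises each objective value by at most $Hv_{\max}$. After rescaling, Theorem 2 applies with $\Lambda=k+1$ and $\epsilon=1/2$. Return the better of its output and the best singleton, which earns at least $v_{\max}$. This loses at most a further factor $H+1$.

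In both models, applying Theorem 2 with $\eta/2$ in place of $\eta$ absorbs the logarithmic factors. ∎
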